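# Uniform Consistency of Transformation Kernel Density Estimation up to the Boundary: The Wiener–Hopf Target

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cauchy-transformation kernel density estimator was proposed to remove boundary effects by changing only the target law of the transformation. We ask which targets achieve this, for continuous symmetric log-concave kernels. With independent data, no fixed target makes the relative error of the ideal estimator vanish uniformly. The target must vary with the sample size, have bounded support, and follow the solution of a Wiener–Hopf equation at both ends. The principal eigenfunction of the truncated kernel has exactly constant relative bias, and for the Laplace kernel it gives an explicit arcsine transformation. With independent data, the least maximal relative mean squared error over all nonrandom smooth increasing transformations and bandwidths is asymptotic to $(C_K/n)^{2/3}$, with $C_K$ explicit. Under polynomial strong mixing and a covariance condition we obtain almost sure uniform rates. These cover a data-driven estimator, over the whole sample range, of a smooth density with unknown bounded support.

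**Keywords:** kernel density estimator, transformation, boundary effect, Wiener–Hopf equation, convergence rate, strong mixing.

## 1 Introduction

Let $X_1,X_2,\dots$ be a strictly stationary sequence with distribution function $F$. Its density $f$ is assumed positive and continuous on an open interval $I$, possibly unbounded, and zero elsewhere. The strong mixing coefficients are
$$\alpha(k)=\sup_j\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_i,i\le j),\ B\in\sigma(X_i,i\ge j+k)\}.$$
With $K_h(z)=K(z/h)/h$, the ordinary kernel density estimator (KDE) is
$$\hat f_n(x;h)=\frac1n\sum_{j=1}^nK_h(x-X_j).\tag{1.1}$$

Call a probability density $g$ a *target* if it is positive and continuous on an open interval $J$ and zero elsewhere. Let $G$ be its distribution function. The ideal transformation KDE is
$$\tilde f_T(x;h)=\frac{T'(x)}n\sum_{j=1}^nK_h\{T(x)-T(X_j)\},\qquad T=G^{-1}\circ F.\tag{1.2}$$
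Every nonrandom $C^1$ map $T$ on $I$ with $T'>0$ has this form, with $g$ the density of $T(X_1)$.

Devroye and Györfi [3, Ch. 9] study the choice of $g$ for $L_1$ loss. Ruppert and Cline [14] estimate $F$ and obtain bias reduction with the uniform target. With that target, however, (1.2) loses half of its mean at the ends of the support. Horng [8] proposed to avoid this by taking the Cauchy target, $T=\tan[\pi(F-\frac12)]$, and leaving the kernel unchanged. This raises a question: **which targets, if any, remove the boundary effect by themselves?**

The established remedies use something more. Jones [9] changes the kernel, Marron and Ruppert [11] add reflection, and Karunamuni and Alberts [10] let the transformation depend on the point of estimation. Geenens [5] and Geenens and Wang [6] show that the plain probit and logarithmic transformations fail at the boundary, and turn to local likelihood. Giné, Koltchinskii and Zinn [7] treat weighted suprema of the stochastic error of (1.1) for a fixed density.

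The closest observation to ours is in [6, Section 3.1]. It is noted there that $T(x)=\sqrt{C_1x+C_2}$ cancels the bias term proportional to $f$, but this map is set aside because it does not send the boundary to $-\infty$. We show that a successful target must keep the boundary finite, and we identify its shape there.

The answer is simplest for the Laplace kernel $K(z)=\frac12e^{-|z|}$. For every $h>0$,
$$T(x)=\arcsin\frac{2F(x)-1}{\sqrt{1+h^2}}\qquad\text{gives}\qquad E\tilde f_T(x;h)=\frac{f(x)}{1+h^2}\quad\text{for all }x\in I.\tag{1.3}$$
For other kernels we use Spitzer's solution of the Wiener–Hopf equation [16]. To our knowledge, neither this connection nor a sharp bound for the maximal error over all transformations has appeared before.

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2 Uniform Consistency

We use the following assumptions.

**(A1)** $K$ is a continuous, symmetric, log-concave probability density, with variance $\sigma^2$.

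**(A2)** $\alpha(k)=O(k^{-\delta})$ for some $\delta>2$, and there is $C_0$ such that, for every interval $B$,
$$\sum_{k\ge1}|\operatorname{Cov}(1_B(X_1),1_B(X_{1+k}))|\le C_0P(X_1\in B).$$

**(A3)** $h=h_n\to0$ and $h\ge n^{-\gamma}$, where $0<\gamma<\frac12-\frac1\delta$.

Condition (A1) covers the Gaussian, Laplace, Epanechnikov and biweight kernels. The covariance bound in (A2) follows from the mixing rate if the pairs $(F(X_1),F(X_{1+k}))$ have uniformly bounded densities, because $\sum_k\min(p^2,k^{-2})=O(p)$.

Consider a random walk started at $0$ with step density $K$. Let $Z$ be its first positive value, and let $Z_1,Z_2,\dots$ be independent copies of $Z$. The renewal function $V(s)=1+\sum_{k\ge1}P(Z_1+\dots+Z_k\le s)$ solves the Wiener–Hopf equation [16]
$$V(s)=\int_0^\infty K(s-y)V(y)\,dy,\qquad s\ge0.\tag{2.1}$$

We measure the error of (1.2) by the following suprema over $x\in I$:
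$$\Delta_n=\sup\Big|\frac{\tilde f_T}f-1\Big|,\quad \beta_n=\sup\Big|\frac{E\tilde f_T}f-1\Big|,\quad v_n=\sup\operatorname{Var}\frac{\tilde f_T}f,\quad R_n=\sup E\Big(\frac{\tilde f_T}f-1\Big)^2.$$
In the usual boundary problem $f$ is bounded away from $0$ and $\infty$ on $I$, and then relative and absolute errors have the same order. Targets and bandwidths are always nonrandom.

Our first result shows that the shape of the target at its ends is forced.

**Theorem 2.1.** Assume (A1) and independent data. Let $g_n$ be targets and $h_n>0$ bandwidths for which $\Delta_n\to0$ in probability. Then the interval $J_n=(a_n,b_n)$ of $g_n$ is bounded for large $n$, and $(b_n-a_n)/h_n\to\infty$. Moreover, there are $c_n,c_n'>0$ such that
$$g_n(a_n+h_ns)/c_n\to V(s),\qquad g_n(b_n-h_ns)/c_n'\to V(s),\tag{2.2}$$
uniformly on $0<s\le M$, for every $M$. For a fixed target, no sequence of bandwidths gives $\Delta_n\to0$ in probability.

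**Remark 1:** The Cauchy target can also fail in absolute error for smooth $f$. Put $\bar F=1-F$ and $H=f/\bar F$, and let $X_{(1)}$ and $X_{(n)}$ be the extreme observations. Since $T'=\pi f/\sin^2(\pi F)$,
$$\tilde f_T(X_{(n)};h)\ge\frac{K(0)}{\pi h}\,\frac{H(X_{(n)})}{n\bar F(X_{(n)})}.$$
For independent normal data and bounded $h$, the right side tends to infinity in probability. Thus the uniform consistency of the ideal estimator, on which the proofs in [8] rest, does not hold in general.

The next result gives a target whose bias does not feel the boundary at all.

**Theorem 2.2.** Assume (A1). For each $h>0$ there is exactly one target $g_h$ on $(0,1)$ for which $E\tilde f_T(x;h)/f(x)$ is a constant $\lambda_h$ on $I$. No target on an unbounded interval has this property. As $h\to0$,
$$1-\lambda_h\sim\tfrac12\pi^2\sigma^2h^2,\qquad g_h(t)\asymp h+\min(t,1-t)\quad\text{uniformly in }t\in(0,1).\tag{2.3}$$

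The density $g_h$ is the principal eigenfunction of convolution with $K_h$ on $(0,1)$. The eigenvalue asymptotics in (2.3) are classical; see Widom [17]. This target also has the best balance of bias and variance. Define
$$A_K=\sup_{s\ge0}\frac1{V(s)^2}\int_0^\infty K^2(s-y)V(y)\,dy,\qquad C_K=\sqrt2\,\sigma A_K.$$
By (2.1), $0<A_K\le K(0)$.

**Theorem 2.3.** Assume (A1) and independent data.

(i) For any targets and bandwidths with $\beta_n\to0$,
$$\liminf_{n\to\infty}n\beta_nv_n\ge C_K.$$
For the targets $g_h$ with $h\to0$, we have $n\beta_nv_n\to C_K$.

(ii) The infimum over all targets and bandwidths satisfies
$$\inf_{g,h}R_n\sim(C_K/n)^{2/3}.\tag{2.4}$$

(iii) No targets and bandwidths give $\Delta_n=o_P(n^{-1/3})$.

**Remark 2:** For the Laplace kernel, $Z$ is standard exponential, $V(s)=1+s$ and $\sigma^2=2$. The ratio defining $A_K$ is $\{4(1+s)-e^{-2s}\}/\{16(1+s)^2\}$, which is nonincreasing. Hence $C_K=3/8$.

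The eigenfunctions of this kernel are well known to be trigonometric. On the whole line, $K_h*\cos=\cos/(1+h^2)$. If $t_0=\arctan(1/h)$, then $\int_0^\infty e^{-z/h}\cos(t_0+z)\,dz=0$. So the identity still holds on $(-t_0,t_0)$ after the cosine is truncated to that interval. The target $\cos t/(2\sin t_0)$ on $(-t_0,t_0)$ gives (1.3).

**Remark 3:** Theorem 2.3 holds for each single $f$, even though $T$ may depend on $f$. It concerns (1.2) as written, and does not cover rescaled estimators or random transformations. Boundary kernels [9] are faster for twice differentiable densities, so $n^{-1/3}$ is the price of using a transformation alone. The orders of bias and variance for $g_h$ resemble those of Chen's beta kernel estimator [1].

We now turn to unknown $F$ and dependent data. A *pilot* is a distribution function $\hat F$, possibly depending on the data, whose density $\hat p$ is positive and continuous on an open interval $I_n\subset I$ and zero elsewhere. The closure of $I_n$ must contain the sample. With $G_h$ the distribution function of $g_h$, put
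$$\hat f_T(x;h)=\frac{\hat T'(x)}n\sum_{j=1}^nK_h\{\hat T(x)-\hat T(X_j)\},\qquad\hat T=G_h^{-1}\circ\hat F.\tag{2.5}$$
Let $\rho_n=(f/\hat p)\circ\hat F^{-1}$ on $(0,1)$, and let
$$r_n=h^2+\frac{\sqrt{\log\log n}}{h\sqrt n}.$$

**Theorem 2.4.** Assume (A1)–(A3), and that $\sup\rho_n=O(1)$ almost surely.

(i) If $\sup_{|u-u'|\le h}|\rho_n(u)-\rho_n(u')|\to0$ almost surely, then $\sup_{I_n}|\hat f_T-f|/\hat p\to0$ almost surely.

(ii) If $\rho_n$ is twice differentiable and $\sup(|\rho_n'|+|\rho_n''|)=O(1)$ almost surely, then
$$\sup_{x\in I_n}\frac{|\hat f_T(x;h)-f(x)|}{\hat p(x)}=O(r_n)\quad\text{almost surely}.\tag{2.6}$$

**Remark 4:** Taking $\hat F=F$ gives $\Delta_n=O(r_n)$ almost surely, with no further condition on $f$. If $\delta>3$ we may take $h=n^{-1/6}$ and obtain the rate $n^{-1/3}\sqrt{\log\log n}$. By Theorem 2.3(iii), the exponent is best possible for the ideal estimator, already for independent data.

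The last result needs no knowledge of the endpoints. It also treats the hazard function $H$, estimated by $\hat H=\hat f_T/(1-F_n)$, where $F_n$ is the empirical distribution function.

**Theorem 2.5.** Assume (A1)–(A3), that $I$ is bounded, and that $f''$ exists and is bounded on $I$. Let $\hat F$ be uniform on $I_n=(X_{(1)},X_{(n)})$. Then, almost surely,
$$\sup_{x\in I_n}|\hat f_T(x;h)-f(x)|=O(r_n).$$
If also $\inf_If>0$, then, almost surely,
$$\sup_{x\in I_n,\ \bar F(x)\ge h^2}|\hat H(x)/H(x)-1|=O(r_n).$$

## 3 Proofs

We first prove six lemmas. Assumption (A1) is in force throughout, and $\xi$ has density $K$ and characteristic function $\hat K$. The letters $c,C$ denote positive constants; in Lemmas 3.2–3.5 they depend only on $K$. Functions on an interval are extended by zero.

The kernel is nonincreasing on $[0,\infty)$ and has exponentially bounded tails. By log-concavity, $K(y+z)\le K(y)K(z)/K(0)$ for $y,z\ge0$. Also $\|K^{*k}\|_\infty\le(2\pi)^{-1}\int|\hat K|^k\to0$. Iterating the hypothesis $k$ times therefore proves the following implication for targets $g_n$:
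$$g_n\le(1+o(1))K*g_n\text{ uniformly}\quad\Longrightarrow\quad\sup g_n\to0\text{ and }|J_n|\to\infty.\tag{3.1}$$

Replacing $(T,h)$ by $((T-a)/h,1)$ does not change (1.2). So we take $h=1$ when convenient. With $t=T(x)$, $Y_j=T(X_j)$, $m=K*g$ and $N_n(t)=\sum_jK(t-Y_j)$, we then have
$$\frac{\tilde f_T}f=\frac{N_n(t)}{ng(t)},\qquad E\frac{\tilde f_T}f=\frac{m(t)}{g(t)},\qquad\operatorname{Var}\frac{\tilde f_T}f=\frac{K^2*g(t)-m(t)^2}{ng(t)^2},\tag{3.2}$$
the last formula for independent data.

We use these classical facts about ladder heights ([16]; [4, Ch. XII and Section XVIII.5]). The variable $Z$ has mean $\sigma/\sqrt2$ and density $\chi(z)=\int_{[0,\infty)}K(z+y)V(dy)$ for $z>0$. With $\check\chi(z)=\chi(-z)$, the Wiener–Hopf factorization is $K=\chi+\check\chi-\chi*\check\chi$ almost everywhere. The function $V$ is continuous on $[0,\infty)$, $V(0)=1$, and $V(s)\asymp1+s$. By Fubini's theorem,
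$$\int_0^\infty V(y)P(\xi>y)\,dy=EZ=\sigma/\sqrt2.\tag{3.3}$$

The first lemma is a form of the known uniqueness of $V$, proved by the usual Choquet–Deny argument.

**Lemma 3.1.** If $u$ is a continuous solution of (2.1) on $[0,\infty)$ with $0\le u\le AV$ for some constant $A$, then $u=u(0)V$.

**Proof:** Put $w(s)=u(s)-Eu(s-Z)$ for $s\ge0$. Along the walk started at $s$ and stopped on entering $(-\infty,0)$, the values of $u$ form a nonnegative martingale. Optional stopping at the first passage below $s$ gives $w\ge0$. The same argument for $AV-u$ gives $w\le A$, since $V(s)-EV(s-Z)=1$.

The factorization gives
$$u(s)+Eu(s+Z_1-Z_2)=Eu(s+Z)+Eu(s-Z),$$
that is, $w(s)=Ew(s+Z)$. Hence $w(s+Z_1+\dots+Z_k)$ is a bounded martingale. Its limit is constant by the Hewitt–Savage law, so $w(s+Z)=w(s)$ almost surely. As $w$ is continuous and $\chi\ge K$ on $(0,\infty)$, the function $w$ is constant, equal to $w(0)=u(0)$. The renewal equation $u=u(0)+\chi*u$ gives $u=u(0)V$. ∎

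Fix $d\in(0,1]$ with $K(2d)>0$, and put $\theta(s)=E(\xi-|s|)_+$.

**Lemma 3.2.** Let $g\ge0$ be integrable and vanish outside an open interval $J$ of length at least $1$. Put $m=K*g$, $W=\theta*g$ and $J(s)=J\cap[s-d,s+d]$.

(a) $m(s)\le C\int_{J(s)}m$ for $s\in\bar J$.

(b) $W'$ is absolutely continuous and $W''=m-g$. If $J=(0,L)$, then $W'(0)=\int P(\xi>y)g(y)\,dy$.

(c) If $m\le2g$ on $J$, then $W\asymp m$ and $K^2*g\asymp m$ on $\bar J$. If also $J=(0,L)$, then $W'(0)\asymp m(0)$.

**Proof:** Let $y\in J$. If $|s-y|\ge d$, the points $t\in J(s)$ between $s$ and $y$ show that $\int_{J(s)}K(t-y)\,dt\ge dK(s-y)$. Otherwise this integral is at least $dK(2d)\ge cK(s-y)$. Integrating against $g(y)$ proves (a).

Part (b) follows from $\theta'(s)=-\operatorname{sgn}(s)P(\xi>|s|)$, whose distributional derivative is $K$ minus the unit mass at $0$.

Each of $\theta$, $K^2$ and $P(\xi>|\cdot|)$ is at most $CK$, by log-concavity, and at least $c$ on $[-d,d]$. The first fact gives the upper bounds in (c). The second gives the lower bounds, because $\int_{J(s)}g\ge\frac12\int_{J(s)}m\ge cm(s)$. ∎

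**Lemma 3.3.** Let $h=1$, and let $g_n$ be targets on $(0,L_n)$ with $\beta_n\to0$. Put $m_n=K*g_n$ and $c_n=m_n(0)$. Then $L_n\to\infty$, $c_n\to0$, and $g_n/c_n\to V$ uniformly on every $(0,M]$.

**Proof:** The first two claims follow from (3.1). Let $W_n=\theta*g_n$. By Lemma 3.2, $W_n(0)$ and $W_n'(0)$ lie in $[0,Cc_n]$, and $W_n''\le\omega_n^2W_n$ on $(0,L_n)$, where $\omega_n^2=C\beta_n$. Thus
$$W_n(s)\le Cc_n(1+s)+\omega_n^2\int_0^s(s-y)W_n(y)\,dy.$$
Iteration gives $W_n(s)\le Cc_n(1+s)\cosh(\omega_ns)$. Consequently
$$g_n(s)/c_n\le C(1+s)e^{\omega_ns},\qquad s>0.$$

Since $\omega_n\to0$ and $K$ has exponential tails, the functions $m_n/c_n=K*(g_n/c_n)$ are bounded and equicontinuous on compact sets for large $n$. Let $u$ be a locally uniform limit on $[0,\infty)$ along a subsequence. Then $g_n/c_n\to u$ uniformly on each $(0,M]$ along it, $u(0)=1$, and $0\le u(s)\le C(1+s)$. By dominated convergence $u$ solves (2.1). Lemma 3.1 gives $u=V$. ∎

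Let $Q_L\psi=(K*\psi)1_{(0,L)}$ on $L^2(0,L)$, and let $D(s)=\min(s,L-s)$.

**Lemma 3.4.** For each $L>0$, exactly one target $\phi=\phi_L$ on $(0,L)$ is an eigenfunction of $Q_L$. Its eigenvalue is $\|Q_L\|=1-\epsilon_L<1$, and $\epsilon_L\sim\pi^2\sigma^2/(2L^2)$ as $L\to\infty$. For large $L$, with $\tau=\sum_{k\ge0}Q_L^k1$,
$$\phi(s)\asymp\frac{1+D(s)}{L^2},\qquad\tau(s)\le CL(1+D(s)),\qquad0<s<L,\tag{3.4}$$
$$|\phi(y)-\phi(s)|\le C(1+|y-s|)/L^2,\qquad y,s\in\mathbb R.\tag{3.5}$$

**Proof:** The operator $Q_L$ is compact and self-adjoint, and all its high powers have strictly positive kernels. By Jentzsch's theorem [15, Ch. V], its norm is a simple eigenvalue, exceeds the modulus of every other eigenvalue, and has a positive eigenfunction $\phi$. Normalize it by $\int\phi=1$. Orthogonality excludes other positive eigenfunctions.

The function $\phi$ is continuous on $(0,L)$ and symmetric about $L/2$. It is also a uniform limit of multiples of $Q_L^k1$. Convolution and truncation to an interval preserve log-concavity [12], so $\phi$ is log-concave.

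For $\psi\in L^2(0,L)$,
$$\|\psi\|^2-\langle\psi,Q_L\psi\rangle=\tfrac12\int K(z)\|\psi(\cdot+z)-\psi\|^2dz.$$
Taking $\psi=\phi$ shows that $\epsilon_L>0$. For $\psi(s)=\sin(\pi s/L)1_{(0,L)}(s)$ the right side is at most $\sigma^2\|\psi'\|^2/2$. Hence $\epsilon_L\le\pi^2\sigma^2/(2L^2)$.

For the converse fix $a>0$, put $\omega=\pi/((1+2a)L)$, and let $q(s)=\cos\omega(s-L/2)$ on the whole line. Then $K*q=\hat K(\omega)q$. Also $q\ge0$ on $[-aL,L+aL]$, and $q\ge c_a>0$ on $[0,L]$. Therefore
$$Q_L(q1_{(0,L)})\le\{\hat K(\omega)+P(|\xi|>aL)/c_a\}\,q\quad\text{on }(0,L).$$
Pairing with $\phi$ gives $\epsilon_L\ge\sigma^2\omega^2/2-o(L^{-2})$. Now let $a\downarrow0$.

By Lemma 3.2, $W=\theta*\phi$ satisfies $W\asymp\phi$ and $W''=-\epsilon_L\phi$ on $(0,L)$. So $W$ is concave and symmetric there, $W'(0)=\epsilon_L/2$, and $W(0)\asymp W'(0)\asymp L^{-2}$. Moreover $W(L/2)\ge c\sup\phi\ge c/L$. For $0\le s\le L/2$, concavity gives
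$$\max\{W(0),\,2sW(L/2)/L\}\le W(s)\le W(0)+sW'(0).$$
This proves the first part of (3.4).

Next, $K*\tau=\tau-1$ on $(0,L)$. Thus $\theta*\tau$ is symmetric, has second derivative $-1$ on $(0,L)$, and has slope $L/2$ at $0$. Lemma 3.2(c) and concavity give $\tau(s)-1\le C\,\theta*\tau(s)\le CL(1+s)$. Symmetry completes (3.4).

Finally, log-concavity and (3.4) give, for almost all $s\in[1,L/2]$,
$$0\le\frac{\phi'(s)}{\phi(s)}\le\frac2s\log\frac{\phi(s)}{\phi(s/2)}\le\frac Cs.$$
Hence $|\phi'|\le C/L^2$ almost everywhere on $[1,L-1]$. Outside this interval $\phi\le C/L^2$, and (3.5) follows. ∎

**Lemma 3.5.** Let $h=1$, let the data be independent, and let $g_n$ be targets for which $\Delta_n\to0$ in probability. Then, with $m_n=K*g_n$,
$$\beta_n\to0,\qquad\inf_{J_n}nm_n\to\infty,\qquad\inf_{t\in J_n}\operatorname{Var}N_n(t)\to\infty.$$

**Proof:** Since $N_n\ge0$, the hypothesis gives $m_n\ge(1-o(1))g_n$ uniformly. By (3.1), $\sup m_n\to0$ and $|J_n|\to\infty$.

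Along any subsequence, consider points $t_n\in J_n$ for which $\mu_n=nm_n(t_n)$ is bounded away from $0$. The summands of $N_n(t_n)$ are independent and lie in $[0,K(0)]$, so $N_n(t_n)/\mu_n$ is bounded in $L^3$. Its difference from the bounded number $g_n(t_n)/m_n(t_n)$ tends to $0$ in probability, hence in $L^2$. Since $EN_n(t_n)=\mu_n$,
$$g_n(t_n)/m_n(t_n)\to1,\qquad\operatorname{Var}N_n(t_n)=o(\mu_n^2).\tag{3.6}$$
The first relation implies $\sup_{J_n}n(m_n-2g_n)_+\to0$. By Lemma 3.2(a), therefore,
$$\operatorname{Var}N_n(t_n)\ge K(d)^2\int_{J_n(t_n)}ng_n-nm_n(t_n)^2\ge(c-o(1))\mu_n.\tag{3.7}$$
Comparing (3.6) and (3.7), we see that $\mu_n\to\infty$ for every such sequence of points.

Now $N_n(Y_1)\ge K(0)$, so the hypothesis forces $\liminf\sup_{J_n}nm_n>0$. By the previous paragraph, $\sup_{J_n}nm_n\to\infty$. Suppose that $\inf_{J_n}nm_n\le M$ along a subsequence. By continuity there would be points with $nm_n(t_n)=M+1$, which is impossible. Thus $\inf_{J_n}nm_n\to\infty$, and (3.6) and (3.7) hold for all sequences $t_n\in J_n$. This gives the other two claims. ∎

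Put $\eta_n=\sqrt{\log\log n/n}$. For independent data, bounds like the next one are due to Csáki [2].

**Lemma 3.6.** Under (A2) and (A3), almost surely,
$$\sup_x\frac{|F_n(x)-F(x)|}{h+\sqrt{\min(F(x),\bar F(x))}}=O(\eta_n).$$

**Proof:** Put $U_j=F(X_j)$ and $S_n(B)=\sum_{j\le n}(1_B(U_j)-|B|)$ for intervals $B\subset[0,1]$. We use Rio's Fuk–Nagaev inequality [13, Theorem 6.2]. For centered summands bounded by $1$ with $\alpha(k)=O(k^{-\delta})$, it gives, for $z>0$ and $r\ge1$,
$$P\Big(\max_{n\le N}|S_n(B)|\ge4z\Big)\le4\Big(1+\frac{z^2}{rs_N^2}\Big)^{-r/2}+CNr^\delta z^{-\delta-1}.\tag{3.8}$$
Here $s_N^2=\sum_{i,j\le N}|\operatorname{Cov}(1_B(U_i),1_B(U_j))|$, which is at most $CN|B|$ by (A2).

Let $N=2^k$ with $k$ large. For $0\le i\le\lceil2\gamma k\rceil$ put $\nu_i=N2^{-i}\ge N^{1-2\gamma}/2$, and let $l_i$ be the least integer with $2^{l_i}\ge\sqrt{\nu_i}$. For $0\le l\le l_i$, split $(0,2^{-i}]$ into $2^l$ equal half-open intervals. Apply (3.8) to each, with
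$$z=A(l+1)^{-2}\sqrt{\nu_i\log k},\qquad r=8(l+\log k).$$
If the constant $A$ is large, then $z^2/s_N^2\ge cA^22^l(l+1)^{-4}\log k\ge r$. The first term of (3.8) is then at most $4\cdot2^{-4l}k^{-4\log2}$.

For each $i$ there are at most $4\sqrt{\nu_i}$ intervals in all, and $r,l=O(k)$. So the sum of all these probabilities is
$$O\big(k^{1-4\log2}+k^CN^{1-(1-2\gamma)\delta/2}\big).$$
By (A3) this is summable in $k$. Almost surely, none of the events occurs for large $k$.

For $u\le2^{-i}$, the interval $(0,u]$ lies between two intervals $(0,u']$ and $(0,u'']$ with consecutive endpoints on the grid of mesh $2^{-i-l_i}$. Each of these is a disjoint union of at most one interval from each level $l$, and $N(u''-u')\le\sqrt{\nu_i}$. Hence $|S_n((0,u])|\le C\sqrt{\nu_i\log k}$ for all $n\le N$.

The largest admissible $i$ has $2^{-i}\le\max(2u,N^{-2\gamma})$. Taking $N/2<n\le N$ gives $|F_n-F|\le C\eta_n(h+\sqrt F)$. The same argument for $1-U_j$ finishes the proof. ∎

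**Proof of Theorem 2.1.** Rescale so that $h_n=1$. By Lemma 3.5, $\beta_n\to0$ and $\inf_{J_n}m_n>0$ for large $n$. Since $\int m_n=1$, the interval $J_n$ is bounded. Lemma 3.3, applied at each end, gives (2.2) and $(b_n-a_n)/h_n\to\infty$.

Suppose now that $g_n=g$ is fixed in the original scale, with left endpoint $a$. Then $h_n\to0$. Since $V(0+)=1$, the uniform convergence in (2.2), used for one large $n$, shows that the values of $g$ on some interval $(a,a+t_0)$ lie within a factor $2$ of each other. But $g(a+Mh_n)/g(a+h_n)\to V(M)/V(1)$, which exceeds $2$ for large $M$. This is a contradiction. ∎

**Proof of Theorem 2.2.** By (3.2), the stated property means that $K_h*g=\lambda g$ on $J$. This forces $\lambda>0$ and $g$ bounded. For $J=(0,1)$ all claims follow from Lemma 3.4, with
$$L=1/h,\qquad g_h(t)=L\phi_L(Lt),\qquad\lambda_h=1-\epsilon_L.$$

Let $J$ be unbounded and $h=1$. Pairing $K*g=\lambda g$ with a translate of $\phi_L$ supported in $J$ gives $\lambda\ge1-\epsilon_L$ for every $L$. Thus $g\le K*g$, which contradicts (3.1). ∎

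**Proof of Theorem 2.3.** Take $h=1$.

(i) If $J_n$ is unbounded and $\beta_n\le\frac12$, then $\beta_n>0$ by Theorem 2.2. Also $v_n=\infty$, by (3.2), Lemma 3.2(c) and $\inf_{J_n}g_n=0$. So we may assume $J_n=(0,L_n)$. After a reflection we may also assume $c_n=m_n(0)\le m_n(L_n)$.

The mass that the kernel carries out of $J_n$ must appear as bias:
$$\beta_n\ge\int_{J_n}(g_n-m_n)=\int_{J_n}g_n(y)\{P(\xi>y)+P(\xi>L_n-y)\}\,dy.$$
Lemma 3.3 at both ends, Fatou's lemma and (3.3) give $\liminf\beta_n/c_n\ge\sqrt2\sigma$. In the same way, (3.2) gives, for each $s>0$,
$$\liminf nc_nv_n\ge V(s)^{-2}\int_0^\infty K^2(s-y)V(y)\,dy.$$
Take the supremum over $s$ and multiply the two bounds.

For the target $\phi=\phi_L$, put $c_L=K*\phi(0)\asymp L^{-2}$. By (3.4), $\phi(s)/c_L\le C(1+s)$, so dominated convergence can replace Fatou's lemma. It gives
$$\beta_n=\epsilon_L=\int_0^L(\phi-K*\phi)\sim\sqrt2\sigma c_L.$$
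It also shows that $c_L(K^2*\phi)/\phi^2$ converges to the ratio defining $A_K$, uniformly on each $(0,M]$. The other end is symmetric. Where $D(s)\ge M$, this quantity is at most $K(0)c_L/\phi(s)\le C/M$. Hence
$$\sup_{(0,L)}\frac{K^2*\phi}{\phi^2}\sim\frac{C_K}{\epsilon_L},\tag{3.9}$$
and $n\beta_nv_n\to C_K$.

(ii) For the upper bound we remove the bias where the variance is largest. Choose $L=L_n$ with $\epsilon_L\sim(C_K/n)^{1/3}$. Let $\zeta$ be continuous with $0\le\zeta\le1$, equal to $1$ where $D\le\sqrt L$ and to $0$ where $D\ge2\sqrt L$. Put
$$\psi=\epsilon_L\sum_{k\ge0}Q_L^k(\zeta\phi).$$
This function is continuous on $(0,L)$. By (3.4),
$$0\le\psi\le CL^{-7/2}\tau\le CL^{-1/2}\phi.$$
Let $g$ be $\phi-\psi$, normalized to integrate to $1$. It is a target for large $n$, and $g/\phi\to1$ uniformly. Moreover
$$(\phi-\psi)-Q_L(\phi-\psi)=\epsilon_L(1-\zeta)\phi.$$

Where $D\le\sqrt L$ the bias is therefore zero, and by (3.9) the relative variance is at most $(1+o(1))C_K/(n\epsilon_L)$. Elsewhere the squared relative bias is at most $(1+o(1))\epsilon_L^2$, and the relative variance is $O(L^{3/2}/n)=o(n^{-2/3})$. Thus $R_n\le(1+o(1))(C_K/n)^{2/3}$.

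Any asymptotically minimizing sequence consequently has $\beta_n\to0$. The lower bound follows from (i) and
$$R_n\ge\max(\beta_n^2,v_n)\ge(\beta_nv_n)^{2/3}.$$

(iii) Suppose that $\Delta_n=o_P(n^{-1/3})$, and take any $t_n\in J_n$. By Lemma 3.5 and Lindeberg's theorem, the standardized $N_n(t_n)$ is asymptotically standard normal. So the relative bias and the relative standard deviation at $t_n$ are both $o(n^{-1/3})$. As $t_n$ is arbitrary, $R_n=o(n^{-2/3})$, contrary to (ii). ∎

**Proof of Theorem 2.4.** Fix a sample path on which the hypotheses and Lemma 3.6 hold, and let $n$ be large. Constants may depend on the path. With $t=\hat T(x)$,
$$\frac{\hat f_T(x;h)}{\hat p(x)}=\frac1{g_h(t)}\int_{\bar I_n}K_h(t-\hat T(y))\,dF_n(y)=E_1+E_2,$$
where $E_1$ is the term with $F$ in place of $F_n$, and $E_2$ is the term with $F_n-F$.

*The term $E_1$.* Put $L=1/h$ and $s=Lt$. Let $\Phi$ be the distribution function of $\phi=\phi_L$, and let $u=\Phi(s)=\hat F(x)$. A change of variable gives
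$$E_1=\lambda_h\int\rho_n(\Phi(y))\,\pi_s(dy),\qquad\pi_s(dy)=\frac{K(s-y)\phi(y)}{\lambda_h\phi(s)}\,dy.$$
The eigenvalue equation says that $\pi_s$ is a probability measure.

Write $z=y-s$ and $a=1+|z|$. By (3.5), for all real $y$,
$$\phi(y)=\phi(s)+O(ah^2),\qquad\Phi(y)-u=\phi(s)z+O(a^2h^2).$$
Since $ch^2\le\phi(s)\le Ch$, it follows that
$$\phi(y)(\Phi(y)-u)=\phi(s)^2z+O(a^3h^2\phi(s)),\qquad\phi(y)(\Phi(y)-u)^2=O(a^5h^2\phi(s)).$$
The term $\phi(s)^2z$ integrates to zero against $K$. Therefore, uniformly in $s$,
$$\int(\Phi-u)\,d\pi_s=O(h^2),\qquad\int(\Phi-u)^2d\pi_s=O(h^2).$$

Recall that $\lambda_h=1-O(h^2)$ and $\rho_n(u)=f(x)/\hat p(x)$. In case (ii), Taylor's formula gives $E_1=\rho_n(u)+O(h^2)$. In case (i) we have $|\rho_n(u')-\rho_n(u)|\le o(1)(1+|u'-u|/h)$ uniformly, which gives $E_1=\rho_n(u)+o(1)$.

*The term $E_2$.* Letting $x\uparrow X_{(1)}$ in Lemma 3.6 gives $F(X_{(1)})\le C\eta_n(h+F(X_{(1)})^{1/2})$. Since $\eta_n=o(h)$, it follows that $F(X_{(1)})\le Ch^2$. Thus
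$$F(y)\le Ch^2+\hat F(y)\sup\rho_n,\qquad y\in\bar I_n.\tag{3.10}$$

Let $t\le\frac12$; the other case is symmetric. For $0<v<K(0)$, write $\{K>v\}=(-w_v,w_v)$. Then $\int_0^{K(0)}w_v\,dv=\frac12$, and
$$|E_2|\le\frac1{hg_h(t)}\int_0^{K(0)}|(F_n-F)(B_v)|\,dv,\qquad B_v=\{y\in\bar I_n:|t-\hat T(y)|<hw_v\}.$$
Each $B_v$ is an interval. On it, (2.3) gives $\hat F\le G_h(t+hw_v)\le C(h+t+hw_v)^2$. By (3.10) the same bound holds for $F$. Lemma 3.6 now gives
$$|(F_n-F)(B_v)|\le C\eta_n(h+t+hw_v).$$
Since $g_h(t)\ge c(h+t)$, we obtain $|E_2|\le C\eta_n/h$, which tends to $0$ by (A3). Both parts follow. ∎

**Proof of Theorem 2.5.** Put $\ell_n=X_{(n)}-X_{(1)}$. By Lemma 3.6, $\ell_n\to|I|$ almost surely. Here $\hat p=1/\ell_n$ and $\rho_n(u)=\ell_nf(X_{(1)}+\ell_nu)$, so the first claim follows from Theorem 2.4(ii).

If $\bar F(x)\ge h^2$, Lemma 3.6 gives
$$\Big|\frac{1-F_n(x)}{\bar F(x)}-1\Big|\le C\eta_n\frac{h+\bar F(x)^{1/2}}{\bar F(x)}\le\frac{2C\eta_n}h.$$
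Together with $\hat f_T/f=1+O(r_n)$, this proves the second claim. ∎

## 4 Conclusions

For continuous symmetric log-concave kernels, a change of target alone can remove the boundary effect, as [8] intended. Neither the Cauchy law nor any other fixed law does so in uniform relative error. With independent data, a successful target must have bounded support and follow the renewal function $V$ at both ends, and the best maximal relative mean squared error of the ideal estimator is asymptotic to $(C_K/n)^{2/3}$. The eigenfunction target attains the best exponent almost surely under (A2) with $\delta>3$. For a density with bounded support and bounded second derivative, it gives the same rate over the sample range when the endpoints are unknown.
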